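\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Ham}{\mathcal{H}}

\begin{document}

\title{\bf Partial Zoom Quantization based Symbolic Abstractions for Incrementally Stable Nonlinear Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many states an approximately bisimilar abstraction of an incrementally stable control system needs. In dimension $n$, with precision $\varepsilon$ and sampling period $\tau$, the known uniform and zoom quantization conditions lead to at least of order $\varepsilon^{-n}\tau^{-n}$ states. A partial zoom quantizer is proposed, which refines only some of the coordinates at each step, and the known bisimulation condition is extended to it. The result is applied to smooth, incrementally exponentially stable control-affine systems with at least two independent inputs and a smooth, positively curved convex input set, on a compact invariant set with nonempty interior. Under a corank-one condition, for small $\tau$ and for $\varepsilon$ below a threshold depending on $\tau$, the abstraction has $O(\varepsilon^{-n}\tau^{-(n+1)/2})$ states. In the same setting, a matching lower bound is proved for every approximately bisimilar finite model. The corank-one condition is shown to hold after an arbitrarily small perturbation of the dynamics. Throughout, matching transitions may carry different inputs. A two-input example in arbitrary dimension illustrates the results.
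\end{abstract}

\section{Introduction}
\label{sec-intro}

Symbolic abstractions turn a control problem for a differential equation into a problem on a finite graph. When the graph is approximately bisimilar to the sampled system \cite{GP07}, a controller found on the graph can be transferred to the system, and the absence of such a controller also carries information about the system \cite{Gir12}. The cost of the approach grows with the number of symbolic states. It is therefore natural to ask how small this number can be.

For incrementally globally asymptotically stable systems, with stability estimate $\beta$, Pola, Girard and Tabuada \cite{PGT08} constructed bisimilar abstractions on a uniform lattice. Ren and Dimarogonas \cite[Theorem 1]{RD19} allowed the state and input quantization parameters $\mu_i$ and $\eta_i$ to change from one region to the next. With the constant of their quantizer absorbed into the parameters, their condition for precision $\varepsilon$ and sampling period $\tau$ is
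\begin{equation}
\label{eq-old}
\beta(\varepsilon,\tau)+\eta_i+\mu_i/2\le\varepsilon .
\end{equation}
Lyapunov functions give a related condition that is feasible for every $\tau$ \cite{GPT10}. These conditions force a mesh $O(\varepsilon\tau)$ in every coordinate, and hence at least of order $(\varepsilon\tau)^{-n}$ states per unit volume. Several remedies are known. Multiscale and multirate models of switched systems use transitions of longer duration \cite{GGM16,SG18}, and mode sequences can replace the state grid \cite{ZAG15}. For one-sided relations, one can optimize the aspect ratio of the grid \cite{WRR17} or correct errors by feedback \cite{Tab08,CEJ24}. Lower bounds on the size of abstractions of autonomous systems, in terms of an average distortion, are given in \cite{DG25}. To our knowledge, for the bisimulation problem of \cite{PGT08,RD19} with a continuum of inputs, the order $(\varepsilon\tau)^{-n}$ has not been improved and the optimal order has not been determined.

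This paper has three contributions. First, we introduce a quantizer that is fine in $k$ coordinates and has a coarse scale $a$ in the other $n-k$, where the fine coordinates are selected anew at every step. If the input can displace the sampled state by $a$ along some $(n-k)$-dimensional subspace, up to an error $\eta_i/2$, then \eqref{eq-old} can be replaced by
\begin{equation}
\label{eq-new}
\beta(\varepsilon,\tau)+\eta_i+\mu_i/2+a\sqrt{1-e^{-4L\tau}}\le\varepsilon ,
\end{equation}
where $L$ is the Lipschitz constant of the dynamics (Theorem~\ref{thm-1}). The coarse scale thus enters with a weight of order $\sqrt\tau$. The choice $k=n$, $a=0$ is always available and gives \eqref{eq-old}. Second, we count states for smooth, incrementally exponentially stable control-affine systems with $m\ge2$ independent inputs and a smooth, positively curved convex input set, on a compact invariant set with nonempty interior. For all small $\varepsilon$ and $\tau$, the known order is reduced by the factor $\max\{\varepsilon,\tau\}^{(m-1)/2}$. Under a corank-one condition, for small $\tau$ and $\varepsilon\le\varepsilon_0(\tau)$, one fine coordinate is enough, and the least number of states of \emph{any} bisimilar model is of exact order
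\[
\varepsilon^{-n}\tau^{-(n+1)/2}
\]
(Theorems~\ref{thm-2} and~\ref{thm-3}). Third, the corank-one condition holds for a dense set of such control-affine systems, and for almost all polynomial ones of sufficiently high degree (Theorem~\ref{thm-4}). In particular, two inputs can suffice for this order in any state dimension.

\section{Control Systems and Stability Property}
\label{sec-sys}

\subsection{Notations}

We write $\|x\|$ for the infinity norm, $|x|$ for the Euclidean norm, and $x\cdot y$ for the inner product, so that $\|x\|\le|x|\le\sqrt n\|x\|$. The closed \emph{Euclidean} ball with center $x$ and radius $r\ge0$ is $\B(x,r)$. Sums of sets are Minkowski sums, $\vol$ is the Lebesgue measure, and smooth means $C^\infty$. A function $\beta(s,t)$ is of class $\mathcal{KL}$ if it is continuous and strictly increasing in $s$, vanishes at $s=0$, and decreases to zero as $t\to\infty$.

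\subsection{Nonlinear Control Systems}

\begin{definition}
A \emph{control system} $\Sigma=(\R^n,U,\mathcal U,f)$ consists of a nonempty input set $U\subseteq\R^m$, the set $\mathcal U$ of piecewise continuous signals with values and one-sided limits in $U$, and a continuous map $f:\R^n\times U\to\R^n$ such that, for some $L>0$,
\[
|f(x,u)-f(y,u)|\le L|x-y|\qquad\text{for all }x,y\in\R^n,\ u\in U .
\]
\end{definition}

Let $\mathbf x(t,x,u)$ be the solution of $\dot\xi=f(\xi,u)$ with initial state $x$ and input $u\in\mathcal U$. For a sampling period $\tau>0$, put
\[
\phi_u(x):=\mathbf x(\tau,x,u),\qquad \lambda:=e^{L\tau},\qquad \theta:=\sqrt{1-\lambda^{-4}}\le2\sqrt{L\tau}.
\]
Each $\phi_u$ is a bijection of $\R^n$, and Gronwall's inequality in both time directions gives
\begin{equation}
\label{eq-balls}
\B(\phi_u(x),r/\lambda)\subseteq\phi_u(\B(x,r))\subseteq\B(\phi_u(x),\lambda r).
\end{equation}

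\begin{definition}[see \cite{Ang02}]
$\Sigma$ is \emph{incrementally globally asymptotically stable} ($\delta$-GAS) if some $\beta\in\mathcal{KL}$ satisfies
$\|\mathbf x(t,x,u)-\mathbf x(t,y,u)\|\le\beta(\|x-y\|,t)$
for all $t\ge0$, $x,y\in\R^n$ and $u\in\mathcal U$. It is \emph{incrementally globally exponentially stable} ($\delta$-GES) if one can take $\beta(s,t)=Me^{-\kappa t}s$ with $M,\kappa>0$.
\end{definition}

Stability will be used only through the following property, which plays the role of the Lyapunov sublevel sets in \cite{GPT10}.

\begin{definition}
Let $\varepsilon,\nu>0$. An \emph{$(\varepsilon,\nu)$-tube} for the period $\tau$ is a family of sets $\mathcal T(x)$ such that, for all $x\in\R^n$ and $u\in\mathcal U$,
\begin{equation}
\label{eq-tube}
x\in\mathcal T(x)\subseteq\{y:\|y-x\|\le\varepsilon\},\qquad
\phi_u(\mathcal T(x))+\B(0,\nu)\subseteq\mathcal T(\phi_u(x)).
\end{equation}
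\end{definition}

Items (i)--(iii) below are standard robustness estimates.

\begin{lemma}
\label{lem-tube}
Let $\varepsilon,\tau>0$.
\begin{itemize}
\item[(i)] If $\Sigma$ is $\delta$-GAS and $\beta(\varepsilon,\tau)<\varepsilon$, there is an $(\varepsilon,\nu)$-tube with $\nu=\varepsilon-\beta(\varepsilon,\tau)$.
\item[(ii)] If $\Sigma$ is $\delta$-GAS, there is an $(\varepsilon,\nu)$-tube for some $\nu>0$.
\item[(iii)] If $\Sigma$ is $\delta$-GES, there is an $(\varepsilon,\nu)$-tube with $\nu=(1-e^{-\kappa\tau})\varepsilon/M$.
\item[(iv)] Every $(\varepsilon,\nu)$-tube satisfies $\B(x,s)\subseteq\mathcal T(x)$ for all $x$ and all $s<\nu/(1-\lambda^{-1})$. In particular, $\nu\le L\tau\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), take $\mathcal T(x)=\{y:\|y-x\|\le\varepsilon\}$. For (ii) and (iii), consider all finite sequences with
\[
|y_0-x_0|\le\nu,\qquad x_{l+1}=\phi_{u_l}(x_l),\qquad |y_{l+1}-\phi_{u_l}(y_l)|\le\nu ,
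\]
and let $y\in\mathcal T(x)$ whenever $(x,y)$ is a term $(x_j,y_j)$ of such a sequence. Only the bound $\|x_j-y_j\|\le\varepsilon$ has to be checked. In case (iii), compare the exact trajectories issued from $x_0,y_0,y_1,\dots,y_j$. This gives $\|x_j-y_j\|\le\sum_{l=0}^j\beta(\nu,l\tau)\le\varepsilon$. In case (ii), choose $s>0$ with $\beta(s,0)+s\le\varepsilon$, an integer $J\ge1$ with $\beta(s,J\tau)\le s/2$, and $\nu=s/(2J\lambda^J)$. If $\|x_l-y_l\|\le s$, then $\|x_{l+j}-y_{l+j}\|\le\beta(s,j\tau)+s/2$ for $0\le j\le J$. This bound is at most $\varepsilon$, and it is at most $s$ for $j=J$. Induction over blocks of $J$ steps proves (ii).

For (iv), suppose that $\B(x,s)\subseteq\mathcal T(x)$ for all $x$. By \eqref{eq-balls}, \eqref{eq-tube} and the surjectivity of $\phi_u$, the same holds with $s/\lambda+\nu$ in place of $s$. Starting from $s=0$, these radii converge to $\nu/(1-\lambda^{-1})$. Hence $\nu\le(1-\lambda^{-1})\varepsilon\le L\tau\varepsilon$.
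\end{proof}

By (i) and (iv), condition \eqref{eq-old} implies $\mu_i\le2L\tau\varepsilon$ in every region, whatever estimate $\beta$ is used.

\section{Approximate Equivalence Notions}
\label{sec-equiv}

\begin{definition}[see \cite{GP07}]
A \emph{transition system} $T=(X,X^0,U,\Delta,Y,H)$ has states $X$, initial states $X^0\subseteq X$, inputs $U$, transitions $\Delta\subseteq X\times U\times X$, outputs $Y$ and an output map $H:X\to Y$. We write $x\to x'$ if $(x,u,x')\in\Delta$ for some $u$. In this paper $Y=\R^n$, with the infinity norm.
\end{definition}

\begin{definition}[see {\cite[Definition 3.2]{PGT08}}]
\label{def-bisim}
A relation $\mathcal R\subseteq X_1\times X_2$ is an \emph{$\varepsilon$-approximate bisimulation relation} between $T_1$ and $T_2$ if every $(x,q)\in\mathcal R$ satisfies:
\begin{itemize}
\item[(i)] $\|H_1(x)-H_2(q)\|\le\varepsilon$;
\item[(ii)] if $x\to x'$, then $q\to q'$ for some $q'$ with $(x',q')\in\mathcal R$;
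\item[(iii)] if $q\to q'$, then $x\to x'$ for some $x'$ with $(x',q')\in\mathcal R$.
\end{itemize}
We write $T_1\simeq_\varepsilon T_2$ if there is such a relation in which every state of either system is related to some state of the other.
\end{definition}

\begin{remark}
Matching transitions may carry different inputs. Although \cite[Definition 5]{RD19} is written with a common input, Definition~\ref{def-bisim} is the notion used in the proof of \cite[Theorem 1]{RD19}: there, (ii) is verified with a different input and (iii) with the same input. The proof of Theorem~\ref{thm-1} below does likewise. We make no claim about the stricter notion in which both inputs must always agree.
\end{remark}

\section{Dynamic Approximation}
\label{sec-approx}

Fix a nonempty set $X\subseteq\R^n$ that is forward invariant under all inputs. The choice $X=\R^n$ is allowed. The sampled system is $T_\tau(\Sigma):=(X,X,\mathcal U,\Delta_1,\R^n,\Id)$, where $(x,u,x')\in\Delta_1$ if and only if $x'=\phi_u(x)$. Put $\mathcal N_\varepsilon:=X+[-\varepsilon,\varepsilon]^n$.

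\subsection{Partial Zoom Quantizer}

Let $k\in\{1,\dots,n\}$, $\mu>0$ and $a\ge0$, with $a>0$ if $k<n$. The quantization levels are
\[
\mathcal L(k,a,\mu):=\bigcup_{I}\Big\{q\in\R^n:\ q_l\in\tfrac{\mu}{\sqrt k}\mathbb Z\ \text{ for } l\in I,\quad q_l\in\tfrac{a}{n\sqrt k}\mathbb Z\ \text{ for } l\notin I\Big\},
\]
where $I$ runs over the $k$-element subsets of $\{1,\dots,n\}$. The quantizer zooms in on the coordinates in $I$ only. For $k=n$ this is the lattice of \cite{RD19}. For $k=1$ it consists of closely spaced points on the edges of a coarse cubic grid. If $a,\mu\le1$, a bounded set contains at most
\begin{equation}
\label{eq-count}
C\mu^{-k}a^{-(n-k)}
\end{equation}
levels, where $C$ depends only on $n$ and on the set.

\subsection{Direction based Choosing Strategy}

The next lemma chooses the zoomed coordinates from a given subspace, and rounds the other coordinates toward a given point $y$. The sign rule is in the spirit of the extremal shift of Krasovskii and Subbotin \cite{KS88}.

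\begin{lemma}
\label{lem-round}
Let $V\subseteq\R^n$ be a subspace of dimension $n-k$, and let $z,y\in\R^n$. There are $v\in V$ and $\tilde q\in\mathcal L(k,a,\mu)$ such that
\[
|v|\le a,\qquad |z+v-\tilde q|\le\mu/2,\qquad |z+v-y|^2\le|z-y|^2+a^2 .
\]
\end{lemma}

\begin{proof}
Let $d=n-k$. If $d=0$, take $v=0$ and round $z$. Otherwise, write a basis of $V$ as the columns of an $n\times d$ matrix, and select $d$ rows whose minor has the largest absolute value. Let $I$ be the set of the other $k$ rows. Multiplying on the right by the inverse of the selected submatrix gives a basis $(v^j)_{j\notin I}$ of $V$ with $v^j_j=1$ and $v^j_l=0$ for $l\notin I$, $l\ne j$. By Cramer's rule and maximality, $|v^j_l|\le1$ for $l\in I$.

Put $\alpha=a/(n\sqrt k)$. For each $j\notin I$, round $z_j$ up or down so that $z_j+t_j\in\alpha\mathbb Z$, $|t_j|\le\alpha$ and $t_j\,v^j\cdot(y-z)\ge0$. Then $v=\sum_jt_jv^j$ satisfies
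\[
|v|^2\le\alpha^2(d+kd^2)\le\alpha^2kn^2=a^2,\qquad v\cdot(y-z)\ge0 .
\]
This gives the first and third inequalities. To obtain $\tilde q$, round the coordinates of $z+v$ with index in $I$ to the nearest multiple of $\mu/\sqrt k$.
\end{proof}

The displacement $v$ will be produced by changing the input.

\begin{definition}
\label{def-steer}
For a given $\tau$, the system $\Sigma$ is \emph{$(k,a,\eta)$-steerable on $\mathcal S\subseteq\R^n$} if, whenever $\phi_u(q)\in\mathcal S$, there is a subspace $V$ of dimension $n-k$ with the following property: for every $v\in V$ with $|v|\le a$, some $u'\in\mathcal U$ satisfies
\[
|\phi_{u'}(q)-\phi_u(q)-v|\le\eta/2 .
\]
\end{definition}

The subspace may depend on $(q,u)$ in an arbitrary way. Every system is $(n,a,\eta)$-steerable for all $a,\eta\ge0$. Smaller values of $k$ are obtained in Lemma~\ref{lem-steer}.

\subsection{Approximation of State and Input Sets}
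\label{subsec-sets}

Let the regions $\mathcal S_i$ cover $\mathcal N_\varepsilon$, with every bounded set meeting finitely many of them. Assign to $\mathcal S_i$ the parameters $k_i\in\{1,\dots,n\}$, $\mu_i>0$ and $\eta_i\ge0$. Fix a common $a\ge0$, which is positive unless all $k_i=n$, and assume that
\[
b:=\sup_i\,(\eta_i+\mu_i/2)<\infty .
\]
The state set is approximated by
\[
\mathcal Q:=\bigcup_i\Big(\mathcal L(k_i,a,\mu_i)\cap\big(\mathcal S_i+\B(0,a+b)\big)\Big).
\]
Every bounded set contains finitely many points of $\mathcal Q$. Let $Q(z)$ be a point of $\mathcal Q$ nearest to $z$ in the Euclidean norm, with ties broken by a fixed rule.

An input $u$ is called \emph{admissible} at $q\in\mathcal Q$ if
\begin{equation}
\label{eq-adm}
|Q(\phi_u(q))-\phi_u(q)|\le b .
\end{equation}
Thus inputs that lead far from all quantization levels are discarded. For each value of $Q(\phi_u(q))$ attained by an admissible input, keep one such input. The retained inputs form a countable set $U_2(q)$.

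\section{Symbolic Abstraction}
\label{sec-abs}

The abstraction is $T_{\tau,\mathcal Q}(\Sigma):=(X_2,X_2^0,U_2,\Delta_2,\R^n,\Id)$, where
\begin{itemize}
\item $X_2^0=Q(X)$;
\item $(q,u,q')\in\Delta_2$ if and only if $u\in U_2(q)$ and $q'=Q(\phi_u(q))$;
\item $X_2$ consists of $X_2^0$ and all points of $\mathcal Q$ reachable from it by these transitions;
\item $U_2=\bigcup_{q\in X_2}U_2(q)$.
\end{itemize}
It is deterministic and has countably many states and inputs.

\begin{theorem}
\label{thm-1}
Let $\varepsilon,\tau>0$, let the regions and parameters be as in Subsection~\ref{subsec-sets}, and let $\Sigma$ be $(k_i,a,\eta_i)$-steerable on $\mathcal S_i$ for every $i$. If $\Sigma$ has an $(\varepsilon,\nu)$-tube and
\begin{equation}
\label{eq-main}
\eta_i+\mu_i/2+\theta a\le\nu\qquad\text{for all } i,
\end{equation}
then $T_\tau(\Sigma)\simeq_\varepsilon T_{\tau,\mathcal Q}(\Sigma)$ and $X_2\subseteq\mathcal Q\cap\mathcal N_\varepsilon$. In particular, the conclusion holds if $\Sigma$ is $\delta$-GAS and \eqref{eq-new} holds for all $i$.
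\end{theorem}

\begin{proof}
Put $r:=a/(\lambda^3\theta)$ and $R:=a/\theta+b$. Since $\lambda^{-4}+\theta^2=1$, we have
\[
\sqrt{\lambda^2r^2+a^2}=a/\theta=r/\lambda+\theta a .
\]
Together with \eqref{eq-main}, this gives
\begin{equation}
\label{eq-radii}
r<\lambda r+b\le\sqrt{\lambda^2r^2+a^2}+b=R\le r/\lambda+\nu .
\end{equation}
Define
\[
\mathcal R:=\{(x,q)\in X\times X_2:\ q\in\B(c,r)\subseteq\mathcal T(x)\text{ for some }c\in\R^n\}.
\]
Condition (i) of Definition~\ref{def-bisim} follows from \eqref{eq-tube}. A ball of radius $R$ is a union of balls of radius $r$. Hence, for $x\in X$, $q\in X_2$ and $y\in\R^n$,
\begin{equation}
\label{eq-crit}
q\in\B(y,R)\subseteq\mathcal T(x)\quad\Longrightarrow\quad(x,q)\in\mathcal R .
\end{equation}

Let $(x,q)\in\mathcal R$, with center $c$, and let $u\in\mathcal U$. Put $x'=\phi_u(x)$, $y=\phi_u(c)$ and $z=\phi_u(q)$. By \eqref{eq-balls}, \eqref{eq-tube} and \eqref{eq-radii},
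\begin{equation}
\label{eq-step}
|z-y|\le\lambda r,\qquad \B(y,R)\subseteq\phi_u(\B(c,r))+\B(0,\nu)\subseteq\mathcal T(x').
\end{equation}

To prove (iii), let $u\in U_2(q)$ and $q'=Q(z)$. By \eqref{eq-adm}, $|q'-y|\le\lambda r+b\le R$. Hence $(x',q')\in\mathcal R$ by \eqref{eq-crit} and \eqref{eq-step}.

To prove (ii), let $u$ be arbitrary. Since $z\in\mathcal T(x')\subseteq\mathcal N_\varepsilon$, we have $z\in\mathcal S_i$ for some $i$. Take $V$ from Definition~\ref{def-steer}, and then $v$ and $\tilde q$ from Lemma~\ref{lem-round}. As $|\tilde q-z|\le a+b$, the point $\tilde q$ belongs to $\mathcal Q$. Choose $u'$ such that $z'=\phi_{u'}(q)$ satisfies $|z'-z-v|\le\eta_i/2$, and put $q'=Q(z')$. Then
\[
|q'-z'|\le|\tilde q-z'|\le(\eta_i+\mu_i)/2\le b .
\]
Thus $u'$ is admissible at $q$, and $q\to q'$. Moreover,
\[
|q'-y|\le|z+v-y|+|z'-z-v|+|q'-z'|\le\sqrt{\lambda^2r^2+a^2}+\eta_i+\mu_i/2\le R .
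\]
Again $(x',q')\in\mathcal R$.

It remains to show that all states are related. By \eqref{eq-radii}, $r<\nu/(1-\lambda^{-1})$, and therefore $R\le r/\lambda+\nu<\nu/(1-\lambda^{-1})$. Lemma~\ref{lem-tube}(iv) gives $\B(x,R)\subseteq\mathcal T(x)$. For $x\in X$, Lemma~\ref{lem-round} with any subspace of the appropriate dimension gives $|Q(x)-x|\le a+b\le R$. Hence $(x,Q(x))\in\mathcal R$. By (iii) and induction along transitions, every $q\in X_2$ is related to some $x\in X$, and so lies in $\mathcal N_\varepsilon$. The last assertion follows from Lemma~\ref{lem-tube}(i).
\end{proof}

\begin{remark}
\label{rmk-old}
For $k_i=n$ and $a=0$, steerability is automatic, every input is admissible at every $q\in X_2$, and \eqref{eq-new} is \eqref{eq-old}. This is the result of \cite[Theorem 1]{RD19}, with the requirement that trajectories remain in the chosen regions made explicit. The proofs of Theorem~\ref{thm-1} and Lemma~\ref{lem-tube}(i),(iv) are unchanged if $\mathcal U$ is replaced by any nonempty subset of it.
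\end{remark}

\section{Number of Symbolic States}
\label{sec-size}

Let $N(\varepsilon,\tau)$ be the least number of states of a transition system $T$ with $T_\tau(\Sigma)\simeq_\varepsilon T$. Here $T$ need not be deterministic, and need not arise from a quantizer. The following assumption is used in this section.

\begin{assumption}
\label{ass}
We have $2\le m\le n$ and $f(x,u)=f_0(x)+G(x)u$, where $f_0$ and $G$ are smooth and $\rank G(x)=m$ for all $x$. The set $U$ is a convex body whose boundary is smooth and has positive Gaussian curvature. The invariant set $X$ is compact and has nonempty interior.
\end{assumption}

Balls and ellipsoids are examples of such input sets. We use the following facts; see \cite[Sections 2.5 and 3.2]{Sch14}. The support function $h_U(\varphi)=\max_{u\in U}\varphi\cdot u$ is smooth for $\varphi\ne0$, and the unique maximizer is $\nabla h_U(\varphi)\in\partial U$. The matrix $\nabla^2h_U(\varphi)$ is positive semidefinite with kernel $\R\varphi$. Finally, $U=U_0+\B(0,\varrho)$ for some compact convex $U_0$ and some $\varrho>0$.

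\begin{definition}
Consider a trajectory $x(\cdot)$ on a compact interval of positive length, generated by a measurable input $u(\cdot)$ with values in $U$. A \emph{multiplier} of it is an absolutely continuous $p(\cdot)$ such that, almost everywhere,
\begin{equation}
\label{eq-mult}
\dot p=-\partial_xf(x,u)^\top p,\qquad p\cdot G(x)u=h_U(G(x)^\top p).
\end{equation}
The system has \emph{corank one on $\mathcal S$} if no such trajectory that meets $\mathcal S$ has two linearly independent multipliers. It has \emph{corank one near $X$} if this holds on some compact neighborhood $\mathcal S$ of $X$.
\end{definition}

Conditions \eqref{eq-mult} are those of the Pontryagin maximum principle.

\subsection{Upper Bounds}

\begin{lemma}
\label{lem-steer}
Let Assumption~\ref{ass} hold and let $\mathcal S$ be compact.
\begin{itemize}
\item[(i)] There are $c_1,C_1,\tau_1>0$ such that $\Sigma$ is $(n-m+1,a,C_1a^2/\tau)$-steerable on $\mathcal S$ whenever $\tau\le\tau_1$ and $a\le c_1\tau$.
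\item[(ii)] If $\Sigma$ has corank one on $\mathcal S$, then for all $\tau\le1$ and $\sigma>0$ there is $a_0>0$ such that $\Sigma$ is $(1,a,\sigma a)$-steerable on $\mathcal S$ whenever $a\le a_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tau\le1$ and $z=\phi_u(q)\in\mathcal S$. Let $x(\cdot)$ be the corresponding trajectory, let $\Xi$ be the transition matrix of $\dot\xi=\partial_xf(x,u)\xi$, and put $B(t)=\Xi(\tau,t)G(x(t))$. All trajectories of duration $\tau$ from such points $q$ lie in one compact set. Gronwall's inequality and Taylor's formula therefore give
\begin{equation}
\label{eq-taylor}
\Big|\phi_{u'}(q)-z-\int_0^\tau B\,(u'-u)\,dt\Big|\le C\Big(\int_0^\tau|u'-u|\,dt\Big)^2 ,
\end{equation}
with $C$ independent of $\tau,z,u,u'$.

(i) Write $u=u_0+\varrho\hat u$, where $u_0(t)$ is the projection of $u(t)$ onto $U_0$, so that $|\hat u|\le1$. Put $\Pi(t)=I_m-\hat u(t)\hat u(t)^\top$. For $w\in\R^m$ with $|w|\le1/2$,
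\[
|\hat u+\Pi w|^2=|\hat u|^2+2(1-|\hat u|^2)\,\hat u\cdot w+|\Pi w|^2\le1+|w|^2 .
\]
Hence $u_w:=u_0+\varrho(\hat u+\Pi w)/\sqrt{1+|w|^2}$ belongs to $\mathcal U$, and $u_w-u=\varrho\Pi w+O(|w|^2)$. By \eqref{eq-taylor}, with uniform constants,
\[
\phi_{u_w}(q)=z+\Gamma w+O(\tau|w|^2),\qquad
\Gamma:=\varrho\int_0^\tau B\Pi\,dt=\varrho\tau G(z)\bar\Pi+O(\tau^2),
\]
where $\bar\Pi$ is the mean of $\Pi$ over $[0,\tau]$. The matrix $I_m-\bar\Pi$ is positive semidefinite with trace at most one, so at most one of its eigenvalues exceeds $1/2$. Thus $|\bar\Pi w|\ge|w|/2$ on a subspace $W$ of dimension $m-1$. The least singular value of $G$ has a positive lower bound on $\mathcal S$. For suitable $c_1,\tau_1$, it follows that $|\Gamma w|\ge2c_1\tau|w|$ on $W$ when $\tau\le\tau_1$. Take $V=\Gamma W$. Each $v\in V$ with $|v|\le a\le c_1\tau$ equals $\Gamma w$ with $|w|\le a/(2c_1\tau)\le1/2$, and the input $u_w$ produces an error $O(a^2/\tau)$.

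(ii) Fix $\tau$. Consider the pairs $\omega=(z,u)$, where $z\in\mathcal S$ is the final state and $u:[0,\tau]\to U$ is measurable. With the weak-$*$ topology on $u$, they form a compact metrizable space. The equations for $x$ and $\Xi$ are affine in $u$. By the Arzel\`a--Ascoli theorem and uniqueness of solutions, $B=B_\omega$ thus depends continuously on $\omega$ in the uniform norm. The set
\[
K_\omega:=\Big\{\int_0^\tau B_\omega\,(\tilde u-u)\,dt:\ \tilde u:[0,\tau]\to U\text{ measurable}\Big\}
\]
is compact and convex, and it contains $0$. Its support function is
\[
h_\omega(p)=\int_0^\tau\big(h_U(B_\omega^\top p)-p\cdot B_\omega u\big)\,dt .
\]
This function is jointly continuous in $(\omega,p)$, so $K_\omega$ is continuous in the Hausdorff metric.

The integrand is nonnegative. Hence $h_\omega(p)\le0$ exactly when $t\mapsto\Xi(\tau,t)^\top p$ is a multiplier. By hypothesis, these vectors $p$ lie on one line. By the bipolar theorem, the closure of the increasing union $\bigcup_{s>0}sK_\omega$ contains a subspace $V$ of dimension $n-1$. By compactness of its unit ball, $V\cap\B(0,1)\subseteq sK_\omega+\B(0,\sigma/12)$ for some $s$. With $\sigma/6$ in place of $\sigma/12$, the same $V$ and $s$ work for all nearby pairs. A finite cover now gives a single $s>0$ such that every $\omega$ has an $(n-1)$-dimensional subspace $V_\omega$ with
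\[
V_\omega\cap\B(0,1)\subseteq sK_\omega+\B(0,\sigma/6).
\]
Let $u\in\mathcal U$, $v\in V_\omega$ and $|v|\le a\le1/s$. Piecewise constant $U$-valued inputs are $L^1$-dense among the measurable ones. So some $\tilde u\in\mathcal U$ satisfies $|v-as\int_0^\tau B_\omega(\tilde u-u)\,dt|\le\sigma a/3$. By convexity, $u'=u+as(\tilde u-u)$ belongs to $\mathcal U$. By \eqref{eq-taylor},
\[
|\phi_{u'}(q)-z-v|\le\sigma a/3+O(a^2s^2),
\]
uniformly in $\omega$. This is at most $\sigma a/2$ for small $a$.
\end{proof}

The next theorem applies to every $\delta$-GAS system that satisfies Assumption~\ref{ass}, by Lemma~\ref{lem-tube}. For the same tube, the choice $k=n$ gives of order $\nu^{-n}$ states.

\begin{theorem}
\label{thm-2}
Let Assumption~\ref{ass} hold. There are $C,\tau_0>0$, depending only on $\Sigma$ and $X$, such that the following holds whenever $\tau\le\tau_0$, $\varepsilon\le1$ and $\Sigma$ has an $(\varepsilon,\nu)$-tube.
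\begin{itemize}
\item[(i)] $N(\varepsilon,\tau)\le C\nu^{-n}\max\{\varepsilon,\tau\}^{(m-1)/2}$.
\item[(ii)] If $\Sigma$ has corank one near $X$, there is $\varepsilon_0(\tau)>0$, independent of the tube, such that $N(\varepsilon,\tau)\le C\nu^{-n}\tau^{(n-1)/2}$ for $\varepsilon\le\varepsilon_0(\tau)$.
\end{itemize}
Both bounds are achieved by abstractions of the form $T_{\tau,\mathcal Q}(\Sigma)$.
\end{theorem}

\begin{proof}
Use one region, with $\eta=\nu/3$ and $\mu=2\nu/3$. Note that $\nu\le\varepsilon\le1$ by \eqref{eq-tube}. Condition \eqref{eq-main} becomes $\theta a\le\nu/3$.

For (i), take $\mathcal S=\mathcal N_1$, $k=n-m+1$ and $a=c\nu/\sqrt{\max\{\varepsilon,\tau\}}$. Since $\nu\le L\tau\varepsilon$,
\[
\theta a\le2c\sqrt L\,\nu,\qquad C_1a^2/\tau\le C_1c^2L\nu,\qquad a\le cL\tau .
\]
For a small constant $c$, Lemma~\ref{lem-steer}(i) and Theorem~\ref{thm-1} apply, and \eqref{eq-count} gives the bound.

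For (ii), let $\mathcal S$ be the neighborhood on which the corank is one. Take $k=1$ and $a=\nu/(3\theta)$, and use Lemma~\ref{lem-steer}(ii) with $\sigma=\theta$. For small $\varepsilon$ we have $\mathcal N_\varepsilon\subseteq\mathcal S$ and $a\le\min\{a_0,1\}$. Theorem~\ref{thm-1} and \eqref{eq-count}, applied to $\mathcal N_1$, give $O(\nu^{-n}\theta^{n-1})$ states. Finally, $\theta\le2\sqrt{L\tau}$.
\end{proof}

\begin{remark}
In the proof of Lemma~\ref{lem-steer}(i), $u_w$ is constant if $u$ is constant. By Remark~\ref{rmk-old}, Theorem~\ref{thm-2}(i) therefore also holds when the inputs are held constant over each sampling period. Part (ii) uses inputs that vary within the period, as permitted in \cite{RD19} and in \cite[Theorem 4.1]{PGT08}.
\end{remark}

\subsection{Lower Bound}

\begin{theorem}
\label{thm-3}
Let Assumption~\ref{ass} hold and let $\Sigma$ have corank one on $X$. There are $c,\tau_0>0$ such that for every $\tau\le\tau_0$ there is $\varepsilon_0(\tau)>0$ with
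\[
N(\varepsilon,\tau)\ge c\,\varepsilon^{-n}\tau^{-(n+1)/2}\qquad\text{for all }\varepsilon\le\varepsilon_0(\tau).
\]
\end{theorem}

The proof measures how far a state can be ahead, in a direction $p$, of another state related to the same symbol. This quantity is bounded and almost nondecreasing along extremals. We deduce that it has small local oscillation, so that many states lie in thin caps of their cells. A potential of a similar kind was used by Wang \cite{Wan24} for approximate counting. The exponent $(n+1)/2$ for cap volumes, and the use of projections from outside a convex body, are classical in convex approximation \cite{BL88,Dud74}. The estimate needed here is proved in Step 4.

\begin{proof}
\emph{Step 0: extremals.}
Let $\Ham(x,p)=p\cdot f_0(x)+h_U(G(x)^\top p)$. This function is smooth where $G^\top p\ne0$. There, let $\Phi^t$ be the flow of $\dot x=\Ham_p$, $\dot p=-\Ham_x$. It preserves volume. Along an orbit, $x(\cdot)$ is a trajectory with the smooth input $u=\nabla h_U(G^\top p)$, and $p(\cdot)$ is a multiplier.

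Fix an interior point $x^*$ of $X$, a unit vector $p^*$ with $G(x^*)^\top p^*\ne0$, and a unit vector $p^\circ\perp p^*$. By the method of characteristics \cite[Section 3.2]{Eva10}, there are $\rho\in(0,1/4]$ and $t^*>0$ such that $\B(x^*,3\rho)\subseteq X$ and, for each $p\in\B(p^*,\rho)$, the problem
\[
\partial_tS+\Ham(x,\nabla S)=0,\qquad S(0,x)=p\cdot x
\]
has a solution $S_p$ on $[0,t^*]\times\B(x^*,3\rho)$ that is smooth in $(t,x,p)$. Reduce $t^*$ so that $G^\top\nabla S_p\ne0$, the Hessian $\nabla^2S_p$ has operator norm at most one, and all trajectories from $\B(x^*,2\rho)$ stay in the interior of $\B(x^*,3\rho)$ up to time $t^*$. Put
\[
\Omega=\{(x,p):|x-x^*|<\rho,\ |p-p^*|<\rho\},\qquad
\Omega_0=\B(x^*,\rho/2)\times\B(p^*,\rho/2).
\]
Since $\nabla S_p\cdot f\le\Ham(x,\nabla S_p)$, the function $S_p$ is nonincreasing along every such trajectory. For $(x,p)\in\Omega$, the orbit $(x(t),p(t))=\Phi^t(x,p)$ satisfies $p(t)=\nabla S_p(t,x(t))$, and $S_p$ is constant along it.

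Let $\Psi$ be the map that applies $\Phi^\tau$, adds $\tau p^\circ$ to the second component, and applies $\Phi^\tau$ again. It is injective, preserves volume, and moves points by $O(\tau)$. Hence there is $c_2\in(0,1]$, independent of $\tau$, such that the first $J:=\lfloor c_2/\tau\rfloor$ iterates of $\Psi$ from $\Omega_0$ stay in $\Omega$, together with all intermediate points. From now on, fix $\tau\le\tau_0:=\min\{t^*,c_2/256\}$.

\emph{Step 1: a potential.}
Let $\mathcal R$ witness $T_\tau(\Sigma)\simeq_\varepsilon T$, where $T$ has $N<\infty$ states. The cells $C_q=\{x:(x,q)\in\mathcal R\}$ cover $X$, and their Euclidean diameters are at most $D:=2\sqrt n\,\varepsilon$. For $x\in X$ define
\[
w(x,p):=\sup\{p\cdot(x-x'):\ x,x'\in C_q\text{ for some }q\}.
\]
Then $0\le w(x,p)\le D|p|$, and $w$ is $D$-Lipschitz in $p$. We claim that, if $D\le\rho$,
\begin{equation}
\label{eq-mono}
w(\Phi^\tau(x,p))\ge w(x,p)-D^2\qquad\text{for }(x,p)\in\Omega .
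\end{equation}
Let $(x_1,p_1)=\Phi^\tau(x,p)$ and $x,x'\in C_q$. The transition $x\to x_1$ is matched by some $q\to q_1$, which in turn is matched by some $x'\to x_1'$. Thus $x_1,x_1'\in C_{q_1}$. By Step 0,
\[
p\cdot(x-x')\le S_p(\tau,x_1)-S_p(\tau,x_1')\le p_1\cdot(x_1-x_1')+D^2\le w(x_1,p_1)+D^2 .
\]
This proves \eqref{eq-mono}.

\emph{Step 2: variations of an extremal.}
Along an orbit issued from $\Omega$, put $A=\partial_x\Ham_p$. The linearized flow is
\[
\dot\xi=A\xi+\Ham_{pp}\gamma,\qquad \dot\gamma=-\Ham_{xx}\xi-A^\top\gamma .
\]
Differentiating the identity $p\cdot\Ham_p=\Ham$ gives $A^\top p=\Ham_x$ and $\Ham_{pp}p=0$. Hence
\begin{equation}
\label{eq-liou}
p(t)\cdot\xi(t)\ \text{ is constant.}
\end{equation}
We claim that, for $\xi(0)=0$, the linear map $\gamma(0)\mapsto\xi(\tau)$ has image $p(\tau)^\perp$. By \eqref{eq-liou}, it suffices to show that its kernel is contained in $\R p(0)$.

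Let $S''$ denote the spatial Hessian of $S_{p(0)}$ along the orbit. Differentiating the equation for $S$ twice in $x$ gives
\[
\tfrac{d}{dt}S''+\Ham_{xx}+A^\top S''+S''A+S''\Ham_{pp}S''=0 .
\]
With $\zeta=\gamma-S''\xi$ and $\bar A=A+\Ham_{pp}S''$, it follows that
\[
\dot\xi=\bar A\xi+\Ham_{pp}\zeta,\qquad\dot\zeta=-\bar A^\top\zeta,\qquad
\tfrac{d}{dt}(\zeta\cdot\xi)=\zeta^\top\Ham_{pp}\zeta\ge0 .
\]
If $\xi(0)=\xi(\tau)=0$, then $\Ham_{pp}\zeta\equiv0$. Hence $\xi\equiv0$, $\gamma=\zeta$ and $\dot\gamma=-A^\top\gamma$. With $\varphi=G^\top p$, we have
\[
\Ham_{pp}=G\,\nabla^2h_U(\varphi)\,G^\top,\qquad A=\partial_xf(x,u)+G\,\nabla^2h_U(\varphi)\,\partial_x\varphi .
\]
Therefore $\nabla^2h_U(\varphi)G^\top\gamma=0$. This shows that $G^\top\gamma\in\R\varphi$ and $\dot\gamma=-\partial_xf^\top\gamma$. Since $\varphi$ does not vanish on $[0,\tau]$, the vector $G^\top(p+\alpha\gamma)$ is a positive multiple of $\varphi$ at all times when $\alpha>0$ is small. So $p+\alpha\gamma$ is a multiplier. Corank one gives $\gamma(0)\in\R p(0)$, as claimed.

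\emph{Step 3: the potential has small oscillation.}
Let $(x,p)$ belong to the compact set $\mathcal K=\bigcup_{0\le j<J}\Psi^j(\Omega_0)$. Put $(x_1,p_1)=\Phi^\tau(x,p)$ and $(x_2,p_2)=\Psi(x,p)$. Let $E(x',\pi_1,\pi_2)$ be the state reached from $x'$ by two consecutive extremal arcs of duration $\tau$, with initial multipliers $\pi_1$ and $\pi_2$. Then $E(x,p,p_1+\tau p^\circ)=x_2$.

At this point, the derivative of $E$ in $(\pi_1,\pi_2)$ is onto. Indeed, by Step 2, variations of $\pi_2$ give all of $p_2^\perp$. Variations of $\pi_1$ move the intermediate state by an arbitrary $\xi\in p_1^\perp$. By \eqref{eq-liou}, they change $p_2\cdot E$ by $(p_1+\tau p^\circ)\cdot\xi=\tau p^\circ\cdot\xi$. This is nonzero for some $\xi$, because $p_1\cdot p^*>0=p^\circ\cdot p^*$ shows that $p_1$ and $p^\circ$ are not parallel.

By the implicit function theorem and compactness, there is $s\in(0,\rho]$, independent of $\varepsilon$ and $T$, with the following property. Whenever $(x,p)\in\mathcal K$, $|x'-x|<s$ and $|y-x_2|<s$, the point $x'$ is joined to $y$ by two such arcs, both issued from $\Omega$, whose initial and final multipliers are within $\tau$ of $p$, $p_1$, $p_1+\tau p^\circ$ and $p_2$, respectively.

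Choose $\varepsilon_0(\tau)$ so that $D<\min\{s,\tau/2\}$. Apply \eqref{eq-mono} to both arcs, and use the Lipschitz bound in $p$ at the start, at the junction and at the end. This gives
\[
w(y,p_2)\ge w(x',p)-2D^2-(1+3+1)D\tau\ge w(x',p)-6D\tau .
\]
For $(x,p)\in\Omega$, let $\overline w(x,p)$ and $\underline w(x,p)$ be the supremum and infimum of $w(x',p)$ over $|x'-x|<s$. These functions are semicontinuous, and hence measurable. We have shown that $\underline w\circ\Psi\ge\overline w-6D\tau$ on $\mathcal K$. Summing along an orbit, we obtain on $\Omega_0$
\[
\sum_{j=0}^{J-1}(\overline w-\underline w)\circ\Psi^j\le\underline w\circ\Psi^J-\underline w+6JD\tau\le8D .
\]
For some $j$, the mean of the $j$-th term over $\Omega_0$ is at most $8D/J$. Put $h:=16D/J\le D/16$. By Markov's inequality and preservation of volume,
\begin{equation}
\label{eq-good}
\mathcal G:=\{(x,p)\in\Omega:\ \overline w(x,p)-\underline w(x,p)\le h\}\quad\text{satisfies}\quad\vol\mathcal G\ge\tfrac12\vol\Omega_0 .
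\end{equation}

\emph{Step 4: counting caps.}
Let $\hat C_q$ be the closed convex hull of $C_q$, and define
\[
\mathcal G_q:=\{(x,p):\ x\in\hat C_q,\ \ \tfrac34\le|p|\le\tfrac54,\ \ p\cdot(x'-x)\le h\text{ for all }x'\in\hat C_q\}.
\]
These $N$ sets cover $\mathcal G$. To see this, let $(x,p)\in\mathcal G$, and choose $q$ with $x\in C_q$ and $w(x,p)=p\cdot x-\inf_{y\in C_q}p\cdot y$. Every $x'\in C_q$ satisfies $|x'-x|<s$ and $w(x',p)\ge w(x,p)+p\cdot(x'-x)$. Hence $p\cdot(x'-x)\le h$, and this extends to $\hat C_q$.

To bound $\vol\mathcal G_q$, change variables from $(x,p)$ to $(x,y)$, where $y=x+Dp$. The point $y$ lies in a cube of side $6D$ that depends only on $q$. Let $\bar y$ be the projection of $y$ onto $\hat C_q$. Then
\[
0\ge(y-\bar y)\cdot(x-\bar y)=Dp\cdot(x-\bar y)+|x-\bar y|^2\ge-Dh+|x-\bar y|^2 .
\]
Thus $|x-\bar y|\le\sqrt{Dh}\le D/4$, and consequently $|y-\bar y|\ge D/2$. For fixed $y$, the point $x$ is therefore confined to a ball of radius $\sqrt{Dh}$ and to a slab of width $2h$. It follows that
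\[
\vol\mathcal G_q\le D^{-n}(6D)^n\cdot2h\,\big(2\sqrt{Dh}\big)^{n-1}=12^nD^n(16/J)^{(n+1)/2}.
\]
Combining this with \eqref{eq-good} gives
\[
N\ge\frac{\vol\Omega_0}{2\cdot12^n}\,D^{-n}\,(J/16)^{(n+1)/2}.
\]
Since $D=2\sqrt n\,\varepsilon$ and $J\ge c_2/(2\tau)$, the theorem follows.
\end{proof}

Lemma~\ref{lem-tube}(iii), Theorem~\ref{thm-2}(ii) and Theorem~\ref{thm-3} together determine the optimal order.

\begin{corollary}
\label{cor}
Let Assumption~\ref{ass} hold, and let $\Sigma$ be $\delta$-GES with corank one near $X$. There are $c,C,\tau_0>0$ such that for every $\tau\le\tau_0$ there is $\varepsilon_0(\tau)>0$ with
\[
c\,\varepsilon^{-n}\tau^{-(n+1)/2}\le N(\varepsilon,\tau)\le C\,\varepsilon^{-n}\tau^{-(n+1)/2}\qquad\text{for all }\varepsilon\le\varepsilon_0(\tau).
\]
The upper bound is achieved by the partial zoom quantizer with $k=1$.
\end{corollary}

\subsection{Genericity of the Corank Condition}

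Chitour, Jean and Tr\'elat \cite{CJT08} proved that nontrivial singular trajectories of generic control-affine systems have corank one. Here, trajectories whose inputs lie on $\partial U$ must be treated as well. We use the same general method of counting conditions on jets.

\begin{theorem}
\label{thm-4}
Let $m$, $n$ and $U$ be as in Assumption~\ref{ass}.
\begin{itemize}
\item[(i)] Let $\mathcal P$ be the space of polynomial pairs $(f_0,G)$ of degree at most $d$, where $d\ge3n$. Lebesgue almost every pair in $\mathcal P$ has corank one on $O:=\{x:\rank G(x)=m\}$.
\item[(ii)] Let $(f_0,G)$ be as in Assumption~\ref{ass} and let $\mathcal S$ be compact. There are smooth compactly supported perturbations of $(f_0,G)$, arbitrarily small in the $C^1$ norm, that preserve $\rank G=m$ and give corank one on $\mathcal S$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $W$ stand for either $\partial U$ or $\R^m$, and put $j=\dim W\ge1$. Call a smooth curve $(x,u,P)$ on an open interval a \emph{bad arc} if $x\in O$, $u\in W$, $P\in\R^{n\times2}$ has rank two, and
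\begin{equation}
\label{eq-bad}
\dot x=f(x,u),\qquad\dot P=-\partial_xf(x,u)^\top P,\qquad P^\top G(x)\,T_uW=\{0\}.
\end{equation}

\emph{Step 1: two independent multipliers yield a bad arc.}
Restrict the trajectory to an interval on which it lies in $O$, and let the two multipliers be the columns of $P$. Suppose that $G^\top p\ne0$ at some time, for one column $p$. On a nearby open interval, $u=\nabla h_U(G^\top p)$ almost everywhere. Then $(x,P)$ solves a smooth differential equation, and \eqref{eq-mult} gives a bad arc with $W=\partial U$.

Otherwise, the Lipschitz curve $z(t)=(x(t),P(t))$ lies in the semialgebraic set
\[
Z_0=\{(x,P):x\in O,\ \rank P=2,\ P^\top G(x)=0\}.
\]
Write the first two equations of \eqref{eq-bad} as $\dot z=F(z,u)$. We use three standard facts \cite{BCR98}: a semialgebraic set is a finite union of smooth semialgebraic submanifolds; a semialgebraic family of nonempty sets has a semialgebraic selection; and a semialgebraic map is smooth outside a subset of lower dimension.

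Among the semialgebraic subsets of $Z_0$ in which $z(\cdot)$ spends a set of times of positive measure, choose one, $Z$, of least dimension. By the first fact, we may assume that $Z$ is a submanifold. Almost every time $t$ with $z(t)\in Z$ is a limit of other such times and satisfies the differential equation. At such a time, $F(z(t),u(t))\in T_{z(t)}Z$. Hence $z(\cdot)$ also spends positive time in the semialgebraic set
\[
Z'=\{z\in Z:\ F(z,u)\in T_zZ\text{ for some }u\in\R^m\},
\]
and so $\dim Z'=\dim Z$. By the other two facts, on a nonempty open subset of $Z$ there is a smooth map $u(z)$ with $F(z,u(z))\in T_zZ$. An integral curve of this vector field is a bad arc with $W=\R^m$.

\emph{Step 2: bad arcs on which $x$ is not constant.}
Shift time so that $\dot x(0)\ne0$, and write $u=\chi(w)$ in one of finitely many charts of $W$. The function $\psi(t)=P^\top G(x)\chi'(w)\in\R^{2\times j}$ vanishes on the bad arc. For arbitrary solutions of the first two equations of \eqref{eq-bad}, the vector
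\[
(\psi(0),\dots,\psi^{(d)}(0))\in\R^{2j(d+1)}
\]
is a smooth function of $(f_0,G)\in\mathcal P$ and of the $3n+j(d+1)$ real variables in $x(0)$, $P(0)$, $w(0),\dots,w^{(d)}(0)$. We claim that this function is a submersion wherever $\dot x(0)\ne0$ and $\rank P(0)=2$.

Choose an affine function $\ell$ with $\ell(x(t))=t+O(t^2)$. For $0\le l\le d$ and $\Theta\in\R^{n\times m}$, vary $f$ in the direction $\ell(x)^l\,\Theta\,(u-u(0))$, which belongs to $\mathcal P$. Along the arc, this expression is $O(t^{l+1})$ and its $x$-derivative is $O(t^l)$. The first variations of $x$ and $P$ are therefore $O(t^{l+1})$, and the first variation of $\psi$ is
\[
t^l\,P(0)^\top\Theta\,\chi'(w(0))+O(t^{l+1}).
\]
The leading coefficient takes every value in $\R^{2\times j}$ as $\Theta$ varies. This triangular structure proves the claim. The zero set is thus a manifold of dimension $\dim\mathcal P+3n-j(d+1)<\dim\mathcal P$, and its projection to $\mathcal P$ has measure zero.

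\emph{Step 3: bad arcs on which $x$ is constant.}
Since $G(x)$ is injective, $u$ is constant too. Let $Y$ be the span of the columns of $P(t)$ over all $t$, and let $r=\dim Y\ge2$. Then
\[
f(x,u)=0,\qquad\partial_xf(x,u)^\top Y\subseteq Y,\qquad Y\perp G(x)T_uW .
\]
For fixed $(x,u,Y)$, these are $n+r(n-r)+rj$ linear conditions on $(f_0,G)$. They are independent, because $f(x,u)$, $\partial_xf(x,u)$ and $G(x)$ can be prescribed freely. The triple $(x,u,Y)$ ranges over a manifold of dimension $n+j+r(n-r)$. The solutions therefore form a manifold of dimension $\dim\mathcal P-(r-1)j<\dim\mathcal P$, whose projection to $\mathcal P$ has measure zero. This proves (i).

For (ii), take a smooth compactly supported cutoff that equals one near $\mathcal S$. By (i) and the Weierstrass theorem, $(f_0,G)$ can be approximated in $C^1$, on the support of the cutoff, by a polynomial pair with the property in (i). Add to $(f_0,G)$ the cutoff times the difference of the two pairs. If the approximation is close, the rank is preserved. A trajectory that meets $\mathcal S$ has a subarc on which the dynamics are the polynomial ones, and independent multipliers remain independent on this subarc. Hence the corank is one on $\mathcal S$.
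\end{proof}

Such perturbations preserve a uniform inequality $\partial_xf+\partial_xf^\top\preceq-2\kappa I_n$, with a slightly smaller $\kappa>0$, and this inequality implies $\delta$-GES. They also preserve the invariance of a ball $X$ on whose boundary $f$ points strictly inward for all inputs. Among the systems that satisfy Assumption~\ref{ass} and have these two properties, Corollary~\ref{cor} thus applies to a $C^1$-dense subset.

\section{Illustrative Example}
\label{sec-example}

Consider $n\ge2$ first-order units driven by two shared inputs,
\[
\dot x_l=-\kappa_lx_l+u_1+l\,u_2,\qquad\kappa_l=1+2^{-l},\qquad l=1,\dots,n,
\]
where $u_1^2+u_2^2\le1$. The box $X=\{x:|x_l|\le l+1\text{ for all }l\}$ is forward invariant, and Assumption~\ref{ass} holds. The system is $\delta$-GES with $\beta(s,t)=e^{-t}s$, and $L=3/2$.

The corank condition can be checked by hand. Two multipliers of one trajectory have components $c_le^{\kappa_lt}$ and $\tilde c_le^{\kappa_lt}$. Their images under $G^\top$ lie in the normal cone of the disc at $u(t)$, so these images are linearly dependent. Their determinant is
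\[
\sum_{l<j}(j-l)(c_l\tilde c_j-c_j\tilde c_l)\,e^{(\kappa_l+\kappa_j)t},
\]
and it vanishes on an interval. The exponents $\kappa_l+\kappa_j$ with $l<j$ are distinct, so every coefficient is zero. Hence $c$ and $\tilde c$ are linearly dependent, and the corank is one on $\R^n$.

Put $\nu=(1-e^{-\tau})\varepsilon$. For small $\tau$ and $\varepsilon\le\varepsilon_0(\tau)$, the parameters
\[
k=1,\qquad\eta=\nu/3,\qquad\mu=2\nu/3,\qquad a=\frac{\nu}{3\sqrt{1-e^{-6\tau}}}
\]
satisfy the hypotheses of Theorem~\ref{thm-1}. At each symbolic state, one coordinate is resolved at a scale of order $\varepsilon\tau$, and the others at a scale of order $\varepsilon\sqrt\tau$. For $n=7$, the abstraction has $O(\varepsilon^{-7}\tau^{-4})$ states, and Corollary~\ref{cor} shows that this order is optimal. Condition \eqref{eq-old} leads to at least of order $\varepsilon^{-7}\tau^{-7}$ states. The comparison is asymptotic: the constants depend on $n$ and have not been optimized, and $\varepsilon_0(\tau)$ comes from a compactness argument.

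\section{Conclusion}
\label{sec-conclusion}

We extended the dynamic quantization condition for approximate bisimulation to quantizers that zoom in on only some of the coordinates. For $\delta$-GES systems that satisfy Assumption~\ref{ass} and the corank-one condition, one fine coordinate is enough when $\tau$ is small and $\varepsilon\le\varepsilon_0(\tau)$. The number of states then drops from order $\varepsilon^{-n}\tau^{-n}$ to order $\varepsilon^{-n}\tau^{-(n+1)/2}$, and no bisimilar model has a smaller order. The optimal order is not determined here for a single input, for input sets with vertices, or when $\varepsilon$ is comparable to $\tau$.

\end{document}
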